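# Single-Pull Restless Bandits Beyond the Fluid Bound: A Better Policy for Every Fixed Budget and Hardness of Matching Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite-horizon single-pull restless bandit, at most $K$ arms are pulled in each period and each arm is pulled at most once. We study how closely a polynomial-time policy can approach the optimal one when the arms are independent and fully observed, with known but arbitrary finite models. A guarantee proved against the fluid linear program cannot exceed $1-\delta_K$, where $\delta_K=e^{-K}K^K/K!\sim1/\sqrt{2\pi K}$. We pass this barrier at every budget. For each fixed $K$, we give a randomized polynomial-time policy that obtains a $1-0.27/\sqrt K$ fraction of the optimal improvement over never pulling. For $K=1$, this raises the ratio from $1-1/e$ to $0.73$. For all sufficiently large $K$, the loss can be reduced to $0.54\,\delta_K$. The exponent of the running time is $O(K^2)$. We also prove that the order of the loss is optimal. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time policy has worst-case loss $\Omega(1/\sqrt K)$, and at least $0.023\,\delta_K$ for all sufficiently large $K$.

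**Keywords:** restless bandits, single-pull constraint, approximation algorithms, online rounding, hardness of approximation

## 1 Introduction

A restless multi-armed bandit (RMAB) [2] consists of $N$ Markov decision processes, called arms, that compete for a budget of $K$ activations per period. Exact optimization is PSPACE-hard [3]. Most policies are therefore derived from a fluid linear program (LP), which enforces the budget only in expectation, and are analyzed against its value.

Xiong et al. [1] introduced single-pull RMABs (SPRMABs), in which no arm may be activated twice. They asked for an efficient policy with a guarantee for finite populations. The bound they state is additive, grows with the horizon, and vanishes as each arm is replicated. This leaves open what can be guaranteed when the budget is small and the arms are many and different.

Standard tools give a first answer. Let
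$$\delta_K:=\frac{e^{-K}K^K}{K!},\qquad\text{so that}\qquad \frac1{e\sqrt K}\le\delta_K\le\frac1{\sqrt{2\pi K}}.$$
A simple index policy obtains a $1-\delta_K$ fraction of the LP value, and on some instances no policy does better (Section 3.1). On those instances, however, the optimal policy is also far from the LP. They do not tell us whether the loss is a price of efficient computation. We ask:

> *How close to the optimal policy can a polynomial-time policy for SPRMABs come? Is the fluid LP the limit?*

We measure a policy by its improvement over never pulling. For independent, fully observed arms with known finite models, our contributions are as follows.

- **Passing the fluid barrier.** For every fixed $K$, a randomized polynomial-time policy achieves ratio $1-0.27/\sqrt K$, which exceeds $1-\frac34\delta_K$. For all sufficiently large fixed $K$, the ratio improves to $1-0.54\,\delta_K$ (Theorem 1). No replication, indexability, mixing or non-degeneracy is assumed. The exponent of the running time is $O(K^2)$.

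- **Hardness of matching order.** For every $K$, approximation within $1-c_0/\sqrt K$ is NP-hard, where $c_0>0$ is an absolute constant. For all sufficiently large $K$, the same holds for $1-0.023\,\delta_K$ (Theorem 2). Hence the best polynomial-time loss is $\Theta(1/\sqrt K)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

- **A tighter relaxation that can be solved and rounded.** We keep both constraints on every sample path and allow fractional pulls. We solve this exponentially large program to any fixed relative accuracy in polynomial time, and we round its solution online.

## 2 Motivating Domains and Examples

The applications in [1] include allocating a few vital-sign monitors among the patients of a maternity ward, and scheduling service calls in a large maternal health program. They suggest three requirements for a guarantee.

First, most of the total reward accrues without any intervention. A small gap per arm can therefore coexist with a useless policy, so the guarantee should concern the improvement. Second, patients differ, so it should not need identical copies. Third, programs run for many periods, so it should not degrade with the horizon. Our approximation guarantees meet all three.

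## 3 System Model and Problem Formulation

There are $N$ independent arms, a horizon $T$ and a budget $K\le N$. Arm $n$ has a finite state space, an initial distribution, a kernel $P_n(s,a,s')$ and rewards $r_n(s,a)$ of either sign, where $a\in\{0,1\}$. In period $t$, a policy observes all states and chooses actions $a_n(t)$ subject to
$$\sum_n a_n(t)\le K\quad\forall t,\qquad\sum_t a_n(t)\le1\quad\forall n.\tag{1}$$
All data are rational, $T$ is written in unary, and $|I|$ is the input length. The running time of a randomized policy is its expected total computation time.

Let $J^\pi$ be the expected total reward of policy $\pi$, and let $J^0$ be that of never pulling. Define
$$G^\pi:=J^\pi-J^0,\qquad \mathrm{OPT}:=\max_\pi G^\pi.$$
A policy has *ratio* $\alpha$, or *loss* $1-\alpha$, if $G^\pi\ge\alpha\,\mathrm{OPT}$ on every instance. When rewards are nonnegative, the same ratio then holds for the total reward.

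Let $h_n(s,t)$ be the expected reward of a passive arm from period $t$ onward, with $h_n(\cdot,T+1)=0$. The *gain* of a pull is $g_n(s,t):=\max\{0,\Delta_n(s,t)\}$, where
$$\Delta_n(s,t):=r_n(s,1)-r_n(s,0)+\sum_{s'}\big(P_n(s,1,s')-P_n(s,0,s')\big)h_n(s',t+1).$$
Let $\omega$ be the joint trajectory of the arms when none is pulled, and put $g_{n,t}:=g_n(\omega_n(t),t)$.

**Definition 1 (Plan).** A *plan* is a random array $x_{n,t}\ge0$ such that:

- $x_{\cdot,t}$ depends only on the history $\omega_{\le t}$ and on randomness independent of $\omega$;
- on every sample path, $\sum_nx_{n,t}\le K$ for all $t$ and $\sum_tx_{n,t}\le1$ for all $n$.

Its *value* is $\mathbb E\sum_{n,t}g_{n,t}x_{n,t}$. We write $\mathrm{FRAC}$ for the largest value of a plan.

**Proposition 1.** *$\mathrm{OPT}$ is the largest value of a $\{0,1\}$-valued plan. Every such plan can be executed, with polynomial overhead, as a policy whose improvement equals its value. In particular, $\mathrm{OPT}\le\mathrm{FRAC}$.*

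This is where the single-pull constraint helps. An arm is passive until its only pull, so all the relevant randomness is exogenous.

### 3.1 The LP-Based Index Policy and a Failure Example

For a budget $B$, the fluid relaxation is
$$\mathrm{LP}(B):=\max\Big\{\sum_n\mathbb E\,g_{n,\tau_n}\ :\ \sum_n\Pr(\tau_n=t)\le B\ \ \forall t\Big\}.\tag{2}$$
Here $\tau_n\in[T]\cup\{\infty\}$ is a randomized stopping time of arm $n$ alone, and $g_{n,\infty}=0$. Written in occupancy measures, (2) has polynomial size. For $B=K$ it is the dummy-state LP of [1] with $J^0$ subtracted, and it is an upper bound on $\mathrm{OPT}$.

The *LP-based index policy* runs optimal stopping times for $\mathrm{LP}(K)$ independently. In period $t$, it pulls up to $K$ of the arms with $\tau_n=t$, in decreasing order of gain. The next result is a direct application of the correlation gap of uniform matroids [10].

**Proposition 2.** *This policy runs in time polynomial in $|I|$, uniformly in $K$. Its improvement is at least $(1-\delta_K)\mathrm{LP}(K)$.*

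**Example 1.** Let $T=1$, and let each arm have gain $1$ with probability $K/N$ and gain $0$ otherwise. Then $\mathrm{LP}(K)=K$. In contrast,
$$\mathrm{OPT}=\mathbb E\min\{K,\mathrm{Bin}(N,K/N)\}\longrightarrow(1-\delta_K)K\qquad(N\to\infty).$$
Thus no comparison with the fluid LP can establish a ratio above $1-\delta_K$.

### 3.2 Challenges in Extending Existing Methods

In Example 1 we have $\mathrm{FRAC}=\mathrm{OPT}$, which suggests using $\mathrm{FRAC}$ as the benchmark. There are two obstacles.

The first is that a plan has variables for every joint history. Recursive simulation methods handle programs of this size [15, 16], but their errors are additive. Here most arms may never be pulled, and rare states may carry most of the gain, so an additive error can exceed $\mathrm{OPT}$.

The second is that a plan must be rounded before its future is known. Rounding the arms independently can lose $\delta_K$ again.

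## 4 Proposed Method

Our policy computes a nearly optimal plan along the observed history and rounds it as it goes. After pulling an arm, it simulates that arm's passive trajectory. The plan is therefore unaffected by the rounding.

### 4.1 The Multi-Pass Index

Fix a rational accuracy $\varepsilon\in(0,1)$, and set
$$b=\Big\lceil\frac2\varepsilon+\frac1{\varepsilon^2K}\Big\rceil,\qquad \eta=\frac1{\lceil16b/\varepsilon\rceil},\qquad L=\eta^{-2},\qquad R=L^2K^4T^4.$$

**Price floors.** Solve $\mathrm{LP}(bK)$, the fluid LP with an inflated budget. Let $\tau_n$ be its optimal stopping times, run independently, and let $\lambda_t\ge0$ be optimal dual prices of the budget constraints. The *excess gain* is $\hat g_n(s,t):=(g_n(s,t)-\lambda_t)^+$. A $1/b$ fraction of each arm will secure almost all of the floor value $K\sum_t\lambda_t$. The rest will collect excess gains.

**A scale for each arm.** Put $U_n(\cdot,T+1)=0$ and
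$$C_n(s,t)=\sum_{s'}P_n(s,0,s')U_n(s',t+1),\qquad U_n(s,t)=\max\{\hat g_n(s,t),C_n(s,t)\}.$$
Write $\hat g_{n,t}$, $C_{n,t}$ and $U_{n,t}$ for the values along $\omega$. Define $M_{n,1}=U_{n,1}$ and
$$M_{n,t+1}=M_{n,t}\,U_{n,t+1}/C_{n,t},$$
with $M_{n,t+1}=M_{n,t}$ when $C_{n,t}=0$.

Under the *$n$-tilted law*, arm $n$ moves with kernel $P_n(s,0,s')U_n(s',t+1)/C_n(s,t)$, or with its passive kernel when $C_n(s,t)=0$. All other arms move passively.

**Samples.** To every pass $\ell\in[L]$, history $\omega_{\le t}$ and arm $n$, attach $R$ completions of that history to period $T$, drawn from the $n$-tilted law. All these samples are independent of each other and of the true trajectory. They are drawn only when first needed, and then stored.

Each pass hands out tokens, which are tentative pulls. An arm may receive several. Its overuse is recorded in a *backlog* $Q_n^\ell(\omega)$, starting from $Q_n^0\equiv0$.

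**Algorithm 1: Pass $\ell$ along a trajectory $\omega$**

1. Set a counter $y_n=0$ for every arm.
2. For $t=1,\dots,T$:
   - For each $n$, let $\hat Q_{n,t}$ be the average of $Q_n^{\ell-1}$ over the completions attached to $(\ell,\omega_{\le t},n)$. These values are computed recursively.
   - Repeat $K$ times: compute the indices
   $$\mathcal I_n=\hat g_{n,t}-\eta M_{n,t}\big(\hat Q_{n,t}+y_n\big).\tag{3}$$
   If the largest is positive, give a token to the first arm attaining it and increase that arm's counter by one.
   - Let $k^\ell_{n,t}$ be the number of tokens that arm $n$ received in period $t$.
3. Set $Y_n^\ell=\sum_tk^\ell_{n,t}$ and $Q_n^\ell=(Q_n^{\ell-1}+Y_n^\ell-1)^+$.

Step 2 never uses the future of $\omega$, so it can run online. We average the passes and truncate:
$$\hat x_{n,t}=\min\Big\{\frac1L\sum_\ell k^\ell_{n,t},\ 1-\sum_{t'<t}\hat x_{n,t'}\Big\}.$$
The final plan $x$ starts from $(1-1/b)\hat x$. In period $t$, it adds mass up to $1/b$ to each arm with $\tau_n=t$, stopping if the total for the period reaches $K$.

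**Proposition 3.** *The array $x$ is a plan of value at least $(1-\varepsilon)\mathrm{FRAC}$. It can be computed online in time $(|I|/\varepsilon)^{O(L)}$, where $L=O(\varepsilon^{-4}+\varepsilon^{-6}K^{-2})$.*

### 4.2 Online Rounding with a Variance Premium

Fix a rational $\beta\in(0,1)$, and put
$$\alpha=1-\beta,\qquad\kappa=\beta/0.29,\qquad\xi=1/\lceil100T/\beta\rceil.$$
The rounding maintains a set $F$ of free arms. Arm $n$ is free with a known probability $1-u_n$. If it offers mass $w$, it adds variance $w^2u_n/(1-u_n)$ to the load of the period. We make it offer its discounted share $\alpha x_{n,t}$ plus a premium proportional to this variance. Accordingly, define
$$\phi_u(w):=w-\kappa\,\frac{w^2u}{1-u}\qquad(0\le w\le1-u).$$
Throughout, $0/0$ is read as $0$.

We use randomized pipage rounding [21]. Given $z\in[0,1]^N$, it repeatedly picks two fractional coordinates and makes a mean-zero random transfer between them that leaves at least one integral. A last fractional coordinate is rounded independently. The resulting set $S$ satisfies $\Pr(n\in S)=z_n$ and $|S|\le\lceil\sum_nz_n\rceil$.

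**Algorithm 2: Online rounding**

Start with $F=[N]$ and all $u_n=0$. In period $t$:

1. For every arm, let $w_n$ be the smallest multiple of $\xi$ in $[0,1-u_n]$ with $\phi_{u_n}(w_n)\ge\alpha x_{n,t}$. Put $q_n=w_n/(1-u_n)$.
2. Scan $F$ in decreasing order of gain. Set $z_n$ to the smaller of $q_n$ and the part of the budget $K$ not yet assigned. Set $z_n=0$ outside $F$.
3. Round $z$ to a set $S$, pull the arms in $S$, and remove them from $F$.
4. Keep each remaining arm in $F$ independently with probability $(1-q_n)/(1-z_n)$.
5. Increase every $u_n$ by $w_n$.

**Proposition 4.** *Fix nonnegative gains and a nonnegative array $x$ satisfying the two constraints of Definition 1. Algorithm 2 is well defined and satisfies (1). Its expected total gain is at least:*

1. *$\alpha\sum_{n,t}g_{n,t}x_{n,t}$, if $\beta^2\ge0.29/(4K)$;*
2. *$\alpha(1-2/K)\sum_{n,t}g_{n,t}x_{n,t}$, if $\beta^2\ge0.29/(2\pi K)$.*

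### 4.3 Approximation Guarantee and Optimality of the Rate

**Theorem 1.** *For every $K\ge1$, there is a randomized policy for SPRMABs with budget $K$ that runs in time $|I|^{O(K^2)}$ and satisfies*
$$G^\pi\ge\Big(1-\frac{0.27}{\sqrt K}\Big)\mathrm{OPT}.$$
*For all sufficiently large $K$, there is such a policy with $G^\pi\ge(1-0.54\,\delta_K)\mathrm{OPT}$.*

**Theorem 2.** *There are absolute constants $c_0>0$ and $K_0$ such that approximating $\mathrm{OPT}$ is NP-hard:*

1. *within a factor $1-0.023\,\delta_K$, for every fixed $K\ge K_0$;*
2. *within a factor $1-c_0/\sqrt K$, for every fixed $K\ge1$.*

*No randomized polynomial-time policy has these ratios unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if passive rewards are zero, active rewards lie in $\{0,\frac12,1\}$, and each arm makes at most one random transition.*

**Corollary 1.** *Let $\ell^\star(K)$ be the infimum of the losses of randomized polynomial-time policies for the fixed budget $K$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then*
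$$\frac{c_0}{\sqrt K}\le\ell^\star(K)\le\frac{0.27}{\sqrt K}<\frac34\,\delta_K\qquad\text{for every }K,$$
*and $0.023\,\delta_K\le\ell^\star(K)\le0.54\,\delta_K$ for all sufficiently large $K$.*

**Remark 1.** The hardness comes from deciding where to put variance. A period loses in proportion to the standard deviation of its load. This is concave in the variance, so a good policy concentrates the uncertain arms in few periods. The fluid LP sees only means and cannot detect this choice.

**Remark 2.** In the hard instances, the number of arms of each type is a multiple of $K$. They therefore have the replicated form of [1], with scaling factor $\rho=K$. Theorem 2 is consistent with the faster rates in [5–7], which fix the model as $\rho$ grows. In our instances, the number of types and the horizon grow.

## 5 Numerical Comparison of the Guarantees

The table evaluates the two worst-case ratios, rounded down. These are values of the proved bounds, not simulation results.

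| Budget $K$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Fluid barrier, $1-\delta_K$ | 0.632 | 0.729 | 0.824 | 0.874 | 0.960 |
| Theorem 1, $1-0.27/\sqrt K$ | 0.730 | 0.809 | 0.879 | 0.914 | 0.973 |

## 6 Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time loss for SPRMABs has order $1/\sqrt K$. The lightweight policy of Section 3.1 attains this order. At every fixed budget, more than a quarter of its guaranteed loss can be removed in polynomial time.

Theorem 1 is a statement about complexity, and its exponent is far too large for practical use. We have not determined the exact constant in the optimal loss. We also do not know whether the loss can be reduced below $\delta_K$ by a constant factor in time polynomial in $K$.

## A Related Work

The closest work falls into three groups.

- **Restless bandits.** For a fixed finite-horizon model, fluid policies have a square-root gap [4]. Faster rates hold under non-degeneracy [5, 6] or uniqueness of the LP optimum [7]. Ratios relative to an LP are known for structured RMABs [8] and for Bayesian bandits with caps on the plays of each arm [9]. The single-pull model and its fluid LP are due to [1]. We do not use the optimality theorems of that paper.

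- **Approximating the optimal online policy.** This benchmark was studied for matching in [11], and for arrivals with capacities in [14]. In those models, arrivals are independent over time. In an SPRMAB, gains are independent across arms but dependent over time. For unit capacity, Naor, Srinivasan and Wajc [12] round fractional matchings online with ratio $0.652$, discounting early edges and boosting later ones. Braverman et al. [13] obtain $0.678$ for independent arrivals. Algorithm 2 takes from them the use of correlated proposals, discarding and variance bounds. Our additions are the variance premium, the bound on its lifetime cost (Lemma 3), and the analysis for every capacity.

- **Multistage programs.** Evaluating an iterative method lazily on the scenario tree is due to [15, 16]. Our overall approach of solving fractionally and then rounding follows [15]. An approximation scheme for a single stopping problem with unrestricted reward ranges appears in [17]. Our martingale is Jamshidian's multiplicative decomposition [18]. The backlog analysis is a form of drift-plus-penalty [19], and repeated greedy passes appear in streaming matching [20]. Combined with the price floors, these give a relative error after a number of passes independent of $N$ and $T$.

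## B Missing Proofs

We use the following consequence of the mean central limit theorem [23]. That theorem bounds the Wasserstein distance between the standard normal law and a standardized sum of independent centered variables $X_i$, of total variance $\sigma^2$, by $\sigma^{-3}\sum_i\mathbb E|X_i|^3$.

**Lemma 1.** *Let $W$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$ and variance $\sigma^2$, and let $Z$ be standard normal. For every $1$-Lipschitz function $f$,*
$$|\mathbb Ef(W)-\mathbb Ef(\mu+\sigma Z)|\le1.$$

Indeed, each centered summand satisfies $\mathbb E|X_i|^3\le\mathbb EX_i^2$.

### B.1 Proof of Proposition 1

Telescoping $h_n$ along the actual trajectory gives
$$G^\pi=\mathbb E\sum_{n,t}\Delta_n(s_n(t),t)\,a_n(t).$$
Couple the system with $\omega$ so that $s_n(t)=\omega_n(t)$ up to and including the period in which arm $n$ is pulled.

A plan can imitate any policy by simulating the actual states of pulled arms. Its value is at least $G^\pi$, since $g_n\ge\Delta_n$. Conversely, a policy can imitate a $\{0,1\}$-valued plan by simulating the passive states of pulled arms. If it omits the pulls with $\Delta_n\le0$, its improvement equals the value of the plan. ∎

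### B.2 Proof of Proposition 2

Let $D_{t,v}$ count the arms with $\tau_n=t$ and $g_{n,t}>v$. The gain collected in period $t$ is $\int_0^\infty\min\{K,D_{t,v}\}\,dv$.

The variable $D_{t,v}$ is a sum of independent Bernoulli variables with mean $\mu\le K$. It is therefore dominated by $\mathrm{Poi}(\mu)$ in convex order. The function $\mu\mapsto\mathbb E\min\{K,\mathrm{Poi}(\mu)\}$ is concave, vanishes at $0$, and equals $(1-\delta_K)K$ at $K$. Hence
$$\mathbb E\min\{K,D_{t,v}\}\ge(1-\delta_K)\,\mathbb ED_{t,v}.$$
Integrate over $v$ and sum over $t$. ∎

### B.3 Proof of Proposition 3

#### B.3.1 Bounding the total scale

Let $V_n=\mathbb EU_{n,1}$ and $V=\sum_nV_n$. Since never stopping is allowed, $V_n$ is also the optimal stopping value for the payoff $g_{n,t}-\lambda_t$. LP duality and complementary slackness give three facts:

- $\mathrm{LP}(bK)=bK\sum_t\lambda_t+V$.
- Each $\tau_n$ attains $V_n$. In particular, $g_{n,t}\ge\lambda_t$ almost surely on $\{\tau_n=t\}$.
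- The count $D_t:=|\{n:\tau_n=t\}|$ has mean $bK$ whenever $\lambda_t>0$.

Following each $\tau_n$ with probability $1/b$ is feasible for $\mathrm{LP}(K)$. By Propositions 1 and 2,
$$V\le\mathrm{LP}(bK)\le b\,\mathrm{LP}(K)\le2b\,\mathrm{FRAC}.\tag{4}$$

By construction, $M_{n,t}$ is a nonnegative martingale with mean $V_n$. Since $U_{n,t}\ge C_{n,t}$, induction gives $M_{n,t}\ge U_{n,t}\ge\hat g_{n,t}$. When $C_{n,t}=0$, the inductive step uses $U_{n,t+1}=0$ almost surely.

Write $M_n=M_{n,T}$, and let $\mathbb E^{(n)}$ denote expectation under the $n$-tilted law. The one-step likelihood ratios of that law are the factors defining $M_{n,t}$. Thus, for every function $a$ of $\omega_{\le t}$ and every function $Q$ of $\omega$,
$$\mathbb E\big[a\,M_{n,t}\,\mathbb E^{(n)}[Q\mid\omega_{\le t}]\big]=\mathbb E[a\,M_nQ].\tag{5}$$

#### B.3.2 The passes collect the excess gains

Let $\widehat{\mathrm{FRAC}}$ be the best value of a plan for the gains $\hat g$, and let $x^\star$ attain it. By averaging, we may assume that $x^\star$ uses no extra randomness.

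**Lemma 2.** *$\hat x$ is a plan, and $\mathbb E\sum_{n,t}\hat g_{n,t}\hat x_{n,t}\ge\widehat{\mathrm{FRAC}}-4\eta V$.*

*Proof.* Each pass issues at most $K$ tokens per period, and the truncation enforces the constraint on each arm. So $\hat x$ is a plan.

Fix all samples, so that expectations are over $\omega$ alone. Fix a pass $\ell$, and abbreviate $Q_n=Q_n^{\ell-1}$, $Y_n=Y_n^\ell$ and $k_{n,t}=k^\ell_{n,t}$. Let $y_{n,t}$ be the counter at the end of period $t$, and put $H_\ell=\mathbb E\sum_{n,t}\hat g_{n,t}k_{n,t}$.

Indices only decrease within a period. If $K$ tokens are issued, each has an index that is positive and at least every final index. If fewer are issued, all final indices are nonpositive. In both cases, the indices of the tokens issued in period $t$ sum to at least
$$\sum_nx^\star_{n,t}\Big(\hat g_{n,t}-\eta M_{n,t}(\hat Q_{n,t}+y_{n,t})\Big).$$

Sum this inequality over $t$ and take expectations. The counter values at the tokens of arm $n$ are $0,1,\dots,Y_n-1$. Also, $\sum_tx^\star_{n,t}y_{n,t}\le Y_n$. Using (5) with $Q\equiv1$, we obtain
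$$H_\ell\ge\widehat{\mathrm{FRAC}}+\eta\sum_{n,t}\mathbb E\big[M_{n,t}(k_{n,t}-x^\star_{n,t})\hat Q_{n,t}\big]+\eta\sum_n\mathbb E\Big[M_n\Big(\tbinom{Y_n}2-Y_n\Big)\Big].$$

Let $\bar Q_{n,t}=\mathbb E^{(n)}[Q_n\mid\omega_{\le t}]$. Replacing $\hat Q_{n,t}$ by $\bar Q_{n,t}$ costs at most
$$e_\ell:=\eta K\sum_{n,t}\mathbb E\big[M_{n,t}|\hat Q_{n,t}-\bar Q_{n,t}|\big].$$
Then (5) and $\sum_tx^\star_{n,t}\le1$ give
$$H_\ell\ge\widehat{\mathrm{FRAC}}-e_\ell+\eta\sum_n\mathbb E\Big[M_n\Big(Q_n(Y_n-1)+\tbinom{Y_n}2-Y_n\Big)\Big].$$
The inner expression equals
$$\tbinom{Q_n+Y_n}2-(Q_n+Y_n)-\tbinom{Q_n}2\ \ge\ \tbinom{Q_n^\ell}2-\tbinom{Q_n^{\ell-1}}2-1.$$
Averaging over the passes therefore yields
$$\frac1L\sum_\ell H_\ell\ge\widehat{\mathrm{FRAC}}-\eta V-\frac1L\sum_\ell e_\ell+\frac\eta L\sum_n\mathbb E\Big[M_n\tbinom{Q_n^L}2\Big].\tag{6}$$

We next account for the truncation. Since $\sum_\ell Y_n^\ell\le L+Q_n^L$, it removes total mass at most $Q_n^L/L$ from arm $n$. The mass removed in period $t$ is a function of $\omega_{\le t}$, and $\hat g_{n,t}\le M_{n,t}$. By (5), the lost value is at most $\sum_n\mathbb E[M_nQ_n^L]/L$.

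For every $Q\ge0$, we have $Q-\eta\binom Q2\le2/\eta$. So the lost value exceeds the last term of (6) by at most $2V/(\eta L)=2\eta V$.

Finally, average over the samples. The function $Q_n^{\ell-1}$ takes values in $[0,LKT]$ and depends only on the samples of earlier passes. For each fixed history, the mean of $|\hat Q_{n,t}-\bar Q_{n,t}|$ is therefore at most $LKT/\sqrt R=1/(KT)$. Hence the mean of $e_\ell$ is at most $\eta V$. The total error is at most $4\eta V$. ∎

#### B.3.3 Adding the floors

Each arm receives added mass at most once, and at most $1/b$ of it. So $x$ is a plan.

All mass in period $t$ lies on arms with $g_{n,t}\ge\lambda_t$. For the added mass, this was shown in B.3.1. For $\hat x$, it holds because a positive index (3) requires $\hat g_{n,t}>0$. The total mass in period $t$ is at least $\min\{K,D_t/b\}$. Therefore
$$\sum_ng_{n,t}x_{n,t}\ge\lambda_t\min\{K,D_t/b\}+(1-1/b)\sum_n\hat g_{n,t}\hat x_{n,t}.$$

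If $\lambda_t>0$, then $D_t$ has mean $bK$. By independence of the arms, its variance is at most $bK$. Thus
$$\mathbb E\min\{K,D_t/b\}=K-\frac{\mathbb E|D_t-bK|}{2b}\ge K\Big(1-\frac1{2\sqrt{bK}}\Big)\ge K(1-\varepsilon/2).$$

We also have $1/b\le\varepsilon/2$ and $\mathrm{FRAC}\le K\sum_t\lambda_t+\widehat{\mathrm{FRAC}}$. By Lemma 2 and (4), the value of $x$ is at least
$$(1-\varepsilon/2)\mathrm{FRAC}-8\eta b\,\mathrm{FRAC}\ge(1-\varepsilon)\mathrm{FRAC}.$$

#### B.3.4 Running time

Evaluating the first $\ell$ passes along one trajectory requires the first $\ell-1$ passes along at most $1+NTR$ trajectories. The total number of evaluations is $(NTR)^{O(L)}$. Each uses polynomially many operations on rationals of polynomial length. Drawing samples on first use and storing them produces the same law as drawing them all in advance. ∎

### B.4 Proof of Proposition 4

#### B.4.1 Every arm can afford its premiums

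Put $\psi(u,v)=(v-u)^2u/(1-u)$ for $0\le u\le v\le1$.

**Lemma 3.** *If $0=u_0\le u_1\le\dots\le u_j=1$, then $\sum_i\psi(u_{i-1},u_i)\le31/108$.*

*Proof.* For $u\le v\le\frac12$,
$$4u(v-u)\le v^2\le v^2+u\big(v(1-v)+u(1-u-v)\big)=(1-u)(v^2+uv+u^2).$$
Hence $\psi(u,v)\le(v^3-u^3)/4$ in this range.

For $u<1$ and $d=v-u$, direct expansion gives
$$\psi(u,v)+v(1-v)=u(1-u)+(1-2u)\,d\Big(1-\frac d{1-u}\Big).\tag{7}$$
The factor $d(1-d/(1-u))$ lies in $[0,(1-u)/4]$. So $\psi(u,v)\le u(1-u)-v(1-v)$ whenever $u\ge\frac12$.

Now let $u$ be the last point of the sequence below $\frac12$, and let $v$ be the next point. The steps before $u$ sum to at most $u^3/4$. The steps after $v$ sum to at most $v(1-v)$. By (7), the total is at most
$$\frac{u^3}4+u(1-u)+\frac{(1-2u)(1-u)}4=\frac{1+u(1-u)^2}4\le\frac{31}{108}.\qquad∎$$

We now show by induction on $t$ that $w_n$ exists. Fix an arm. Since $\phi_u'\le1$ and each offer is minimal on the grid, the offer in an earlier period $t'$ has $\phi$-value at most $\alpha x_{n,t'}+\xi$. These values sum to at most $\alpha(1-x_{n,t})+T\xi$.

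Suppose that the arm offered all its remaining mass $1-u_n$ in period $t$, which is a multiple of $\xi$. By Lemma 3, the $\phi$-values of all its offers would sum to at least $1-31\kappa/108$. Consequently,
$$\phi_{u_n}(1-u_n)\ge\alpha x_{n,t}+\beta-\frac{31}{108}\kappa-T\xi\ge\alpha x_{n,t},$$
because $31\kappa/108<0.99\beta$ and $T\xi\le0.01\beta$.

So the algorithm is well defined. It satisfies (1), since $|S|\le K$ and pulled arms leave $F$.

#### B.4.2 Comparing the free set with an independent set

The numbers $u_n$, $w_n$ and $q_n$ do not depend on the random choices of the rounding. Let $F^\circ$ contain each arm $n$ independently with probability $1-u_n$.

**Lemma 4.** *At the start of every period, $\mathbb Ef(F)\ge\mathbb Ef(F^\circ)$ for every submodular set function $f$.*

*Proof.* The claim holds initially. We use two facts for the inductive step.

First, submodularity is preserved by averaging, by complementing the argument, and by intersecting the argument with a fixed set. Second, the multilinear extension of a submodular function is convex along transfers between two coordinates [21]. Pipage rounding therefore gives a submodular function at least the mean that independent rounding gives it.

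Condition on $F$, and let $F'$ be the next free set. The expectation of $f(F')$ over step 4 is a submodular function of $S$. Replacing $S$ by an independent rounding of $z$ can only lower its mean. After this replacement, each arm of $F$ survives independently with probability $1-q_n$. Thus
$$\mathbb E[f(F')\mid F]\ge\mathbb E_Bf(F\cap B),$$
where $B$ contains each arm independently with probability $1-q_n$.

The right side is submodular in $F$. By induction, $\mathbb Ef(F')\ge\mathbb Ef(F^\circ\cap B)$. The set $F^\circ\cap B$ contains each arm independently with probability $(1-u_n)(1-q_n)=1-u_n-w_n$. ∎

#### B.4.3 The gain in one period

Fix $t$, and let $A_v=\{n:g_{n,t}>v\}$. By step 2, the expected gain given $F$ is
$$\sum_ng_{n,t}z_n=\int_0^\infty\min\Big\{K,\sum_{n\in F\cap A_v}q_n\Big\}\,dv.\tag{8}$$
The integrand is submodular in $F$. By Lemma 4, its mean is at least $\mathbb E\min\{K,W\}$, where $W=\sum_{n\in F^\circ\cap A_v}q_n$.

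The variable $W$ has mean and variance
$$\mu=\sum_{n\in A_v}w_n,\qquad\sigma^2=\sum_{n\in A_v}\frac{w_n^2u_n}{1-u_n}.$$
Put $a=\alpha\sum_{n\in A_v}x_{n,t}$. Step 1 and the budget constraint give
$$\mu-a\ge\kappa\sigma^2,\qquad K-a\ge\beta K.$$

Let $\mathrm{Idle}=\mathbb E(K-W)^+$ and $\mathrm{Over}=\mathbb E(W-K)^+$. Then $\mathbb E\min\{K,W\}=K-\mathrm{Idle}=\mu-\mathrm{Over}$. It follows that
$$\mathbb E\min\{K,W\}<a\quad\Longrightarrow\quad\mathrm{Idle}\cdot\mathrm{Over}>(K-a)\kappa\sigma^2.\tag{9}$$

*Part 1.* A form of Scarf's bound [22] gives
$$4\,\mathrm{Idle}\cdot\mathrm{Over}=(\mathbb E|W-K|)^2-(\mu-K)^2\le\sigma^2.$$
By (9), $\mathbb E\min\{K,W\}\ge a$ whenever $(K-a)\kappa\ge\frac14$. This condition holds because $(K-a)\kappa\ge\beta^2K/0.29$. Integrating (8) proves part 1.

*Part 2.* If $a\le K/2$, then $(K-a)\kappa\ge\beta K/0.58\ge\frac14$, and the same argument applies.

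Suppose that $a>K/2$. The implication (9) also holds with $W$ replaced by $W'=\mu+\sigma Z$. The function $\Psi(s)=\mathbb E(Z-s)^+$ is log-concave, being the tail integral of the log-concave Gaussian tail. For $W'$, with $s=(K-\mu)/\sigma$, we therefore have
$$\mathrm{Idle}\cdot\mathrm{Over}=\sigma^2\Psi(s)\Psi(-s)\le\sigma^2\Psi(0)^2=\frac{\sigma^2}{2\pi}.$$
This bound is trivial when $\sigma=0$.

Since $(K-a)\kappa\ge\beta^2K/0.29\ge1/(2\pi)$, we get $\mathbb E\min\{K,W'\}\ge a$. By Lemma 1,
$$\mathbb E\min\{K,W\}\ge a-1\ge(1-2/K)\,a.$$
Integrating (8) proves part 2. ∎

### B.5 Proof of Theorem 1

Choose a rational $\varepsilon$ with $10^{-4}\le\varepsilon\sqrt K\le2\cdot10^{-4}$. Then $L=O(K^2)$. Since $K\le N$, Proposition 3 computes a plan $x$ of value at least $(1-\varepsilon)\mathrm{OPT}$ in time $|I|^{O(K^2)}$.

Apply Algorithm 2 with fresh randomness. Conditional on $\omega$ and on the randomness of $x$, Proposition 4 applies. The result is a $\{0,1\}$-valued plan, which Proposition 1 turns into a policy.

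For the first claim, take $0.2693\le\beta\sqrt K\le0.2695$. Since $\sqrt{0.29/4}<0.2693$, the ratio is at least
$$(1-\beta)(1-\varepsilon)\ge1-0.27/\sqrt K.$$

For the second claim, take $0.5386\le\beta\sqrt{2\pi K}\le0.539$. Since $\sqrt{0.29}<0.5386$, the loss is at most
$$\beta+\varepsilon+\frac2K\le\frac{0.5396}{\sqrt{2\pi K}}+\frac2K.$$
This is below $0.54\,\delta_K$ for large $K$, because $\delta_K\sqrt{2\pi K}\to1$. ∎

### B.6 Proof of Theorem 2

We reduce from linear equations modulo $2$ with exactly three variables per equation. Håstad [24] proved that for every $\gamma>0$ it is NP-hard to distinguish the following cases.

- **Yes:** some assignment satisfies at least a $1-\gamma$ fraction of the equations.
- **No:** every assignment satisfies at most a $\frac12+\gamma$ fraction.

Take $\gamma=10^{-4}$. By repeating all equations equally often, assume that the number $d_i$ of occurrences of each variable $i$ is a multiple of $3$ and at least $1/\gamma$. Let $m$ be the number of equations, so that $\sum_id_i=3m$.

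#### B.6.1 The instance

The horizon consists of *early* periods followed by *test* periods. For each equation, create one test period for each of the four assignments of its three variables that satisfy it. For every variable $i$ and bit $a$, exactly $2d_i$ test periods assign $a$ to $i$.

There are two kinds of arms.

- **Uncertain arms.** For each pair $(i,a)$, there are $2d_iK/3$ arms. Variable $i$ has $2d_i/3$ early periods of its own, in which the arms of types $(i,0)$ and $(i,1)$ have gain $\frac12$. After all early periods, each arm of type $(i,a)$ independently draws one of the $2d_i$ test periods that assign $a$ to $i$, uniformly at random. It has gain $1$ in that period.

- **Reserve arms.** Each test period has $K$ arms with gain $1$ in it. These arms also have one early period of their own, in which their gain is $\frac12$.

All other gains are zero. To realize this as an SPRMAB, let the state record the period and, once drawn, the destination. Transitions do not depend on the action, passive rewards are zero, and active rewards equal the gains. There are $8mK$ arms and $4m$ test periods.

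#### B.6.2 The value of a policy

We may assume that no pull of gain zero is made. Nothing is revealed during the early periods, so we may also assume that the early pulls are deterministic.

Let $X_j$ count the arms that are not pulled early and have gain $1$ in test period $j$. The best gain in that period is
$$\min\{K,X_j\}=\tfrac12\big(K+X_j-|X_j-K|\big).$$
Every arm is either pulled early, for gain $\frac12$, or counted in exactly one $X_j$. The expected total gain is therefore
$$6mK-\frac12\sum_j\mathbb E|X_j-K|.\tag{10}$$

Let $p_{i,a}\in[0,1]$ be the fraction of type $(i,a)$ that is not pulled early. The capacity of the early periods forces $p_{i,0}+p_{i,1}\ge1$. Let $v_j$ be the average of $p_{i,a}$ over the three pairs $(i,a)$ of test period $j$.

The uncertain arms contribute to $X_j$ a sum of independent Bernoulli variables. Its mean is $Kv_j$, and its variance lies between $(1-\gamma)Kv_j$ and $Kv_j$. The reserve arms contribute a constant, which can be any integer in $[0,K]$.

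Put $A=\sqrt{K/(2\pi)}$. The expression $\mathbb E|\sigma Z+c|$ is smallest at $c=0$, where it equals $\sigma\sqrt{2/\pi}$. By Lemma 1, every choice of reserve arms satisfies
$$\tfrac12\mathbb E|X_j-K|\ge(1-\gamma)A\sqrt{v_j}-\tfrac12.\tag{11}$$
Keeping $\lfloor K(1-v_j)\rfloor$ reserve arms achieves
$$\tfrac12\mathbb E|X_j-K|\le A\sqrt{v_j}+1.\tag{12}$$

The function $\sum_j\sqrt{v_j}$ is nondecreasing and concave in $p$. Its minimum over the feasible region is thus attained with every $(p_{i,0},p_{i,1})$ equal to $(0,1)$ or $(1,0)$. Such a point corresponds to an assignment $\zeta$, where exactly the types $(i,\zeta_i)$ are pulled early.

At this point, $3v_j$ is the Hamming distance between the assignment of test period $j$ and the restriction of $\zeta$ to its three variables. If $\zeta$ satisfies an equation, its four distances are $0,2,2,2$. Otherwise they are $1,1,1,3$. The equation contributes to $\sum_j\sqrt{v_j}$
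$$\sqrt6\ \text{ if it is satisfied},\qquad 1+\sqrt3\ \text{ if it is violated}.$$

#### B.6.3 The gap

In the Yes case, (10) and (12) give
$$\mathrm{OPT}\ge\theta_1:=6mK-mA(\sqrt6+\gamma)-4m.$$
In the No case, (10) and (11) give
$$\mathrm{OPT}\le\theta_0:=6mK-(1-\gamma)\,mA\Big(\frac{\sqrt6+1+\sqrt3}2-\gamma\Big)+2m.$$
Therefore
$$\theta_1-\theta_0\ge mA\Big(\frac{1+\sqrt3-\sqrt6}2-5\gamma\Big)-6m\ge0.1407\,mA-6m.$$
Since $\theta_1\le6mK$, there is a constant $K_0$ such that, for all $K\ge K_0$,
$$1-\frac{\theta_0}{\theta_1}\ge\frac{0.02345}{\sqrt{2\pi K}}-\frac1K\ge0.0234\,\delta_K.$$
This proves part 1.

For part 2, fix any $K$ and build the instance with budget $K_0K$. Replace each period by $K_0$ consecutive periods with budget $K$, the same gains and no new information. The same sets of arms can be pulled, so $\mathrm{OPT}$ is unchanged. Since $\delta_{K_0K}\ge1/(e\sqrt{K_0K})$, part 2 holds with $c_0=0.023/(e\sqrt{K_0})$.

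Finally, suppose that a randomized polynomial-time policy has one of the stated ratios. In the No case, its expected gain is at most $\theta_0$. In the Yes case, it exceeds $\theta_0$ by at least $\theta_1$ times a positive constant depending only on $K$. The realized gain lies between $0$ and the number of arms. Polynomially many simulations of the policy therefore distinguish the two cases with high probability, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
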